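# On the stability of minimal sets under perturbations of the ordering cone

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far a minimal set can be required to remain minimal when the ordering cone is perturbed. We use the lower set less relation on Hausdorff-compact families of compact subsets of $\mathbb R^p$, $p\ge2$. We construct a compact convex family of smooth convex bodies in which each member is minimal only for a totally ordered set of closed convex cones, and this set has Hausdorff dimension zero. Conversely, for each compact family and each scale of dilating cones, a density theorem of Arrow–Barankin–Blackwell type holds, up to order equivalence, along a generic Cantor set of dilations. We also characterize the sets of dilations that work for all compact families. Finally, no real-valued function has the property that its minimizers over every compact family are both minimal and Henig properly minimal. Within a Denjoy–Carleman class of convex sets, these obstructions disappear exactly when the class is quasianalytic.

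**Keywords** Set optimization · Proper minimality · Order perturbation · Density theorem · Scalarization

## 1 Introduction

In finite dimensional vector optimization, the properly minimal points of Geoffrion [5] and Henig [7] have three virtues. They remain minimal when the ordering cone is slightly enlarged. Some of them can be found by minimizing a fixed function, such as a positive weighted sum. And for compact sets they are dense in the minimal points, a fact that goes back to Arrow, Barankin and Blackwell [1] in the convex case (see [3, 4] for infinite dimensions).

Huerga, Jiménez and Novo [9] and Huerga, Miglierina, Molho and Novo [10] carried proper minimality over to set optimization in the sense of Kuroiwa [14]. Three Henig-type notions are proposed in [10], and two of them are shown to coincide with Geoffrion-type notions for polyhedral cones. The remaining one, minimality for some dilating cone, does not imply minimality. Its authors ask for a study of this irregularity, of scalarization, and of proper solutions in the lattice approach. Löhne [15] has also observed, for polyhedral problems, that minimality can be lost both by enlarging and by shrinking the cone.

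These examples show that *some* minimal sets are unstable. They leave open whether a stable one can always be chosen, and any general theory of Henig type depends on the answer. Results on the convergence of solution sets, such as [17], concern a different question, since there the solution may move. We answer the question for compact families of compact subsets of $\mathbb R^p$, $p\ge2$, with the lower set less relation. Let $(K_\rho)$ be a scale of cones dilating the ordering cone $K$, such as those of Henig or Kaliszewski.

- There is a compact convex family of smooth convex bodies in which no member is minimal for two non-nested closed convex cones, or for a set of parameters $\rho$ of positive Hausdorff dimension (Theorem 3 and Corollary 1). Thus no notion of proper minimality that guarantees minimality for all small dilations, or even for a set of them of positive measure, has an existence theorem for all compact convex families.
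- Nevertheless, for each compact family and a generic compact set $R\ni0$ of parameters, the sets that are minimal for all small $\rho\in R$ are dense in the minimal sets, up to order equivalence (Theorem 2).
- A fixed set $R\ni0$ accumulating at $0$ has this property for all compact families exactly when, near $0$, it contains no strictly increasing sequence (Theorem 5).
- No fixed real-valued function, continuous or not, has only minimal and Henig properly minimal sets as minimizers over all compact families (Theorem 6). For convex sets with support functions in a given Denjoy–Carleman class, the three virtues above are restored if and only if the class is quasianalytic (Theorem 7).

Section 2 fixes the notation. Section 3 contains the density theorems, and Sect. 4 shows their limits by a construction based on spanning forests of infinite graphs. Section 5 deals with scalarization, and Sect. 6 draws conclusions.

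## 2 Preliminaries

Throughout, $p\ge2$ and $K\ne\{0\}$ is a closed convex pointed cone in $\mathbb R^p$. We write $\mathbb B$ for the closed unit ball, $S$ for the unit sphere and $\sigma$ for the uniform probability on $S$.

Let $\mathcal K$ be the space of nonempty compact subsets of $\mathbb R^p$ with the Hausdorff distance $d_H$. A *family* is a nonempty set $\mathcal A\subseteq\mathcal K$. It is *compact* if it is compact for $d_H$, and *convex* if $\lambda A+(1-\lambda)B\in\mathcal A$ for all $A,B\in\mathcal A$ and $\lambda\in[0,1]$.

For a convex cone $C$, we write $B\preceq_C A$ if $A\subseteq B+C$, and $B\sim_C A$ if $A+C=B+C$. The set $\operatorname{Min}(\mathcal A,C)$ consists of those $A\in\mathcal A$ for which $B\in\mathcal A$ and $B\preceq_C A$ imply $B\sim_C A$. The word "minimal" without qualification refers to $K$. Density of minimal sets refers to the pseudometric
$$d_K(A,B)=d_H(A+K,B+K)\le d_H(A,B),$$
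which vanishes exactly when $A\sim_K B$.

A *dilating cone* is a pointed convex cone $C$ with $K\setminus\{0\}\subseteq\operatorname{int}C$.

**Definition 1** ([10]) A set $\hat A\in\mathcal A$ is

(i) *H1-P minimal* if $\hat A\in\operatorname{Min}(\mathcal A,C)$ for some dilating cone $C$;

(ii) *H2-P minimal* if, for some dilating cone $C$, every $B\in\mathcal A$ with $B\preceq_C\hat A$ satisfies $B\sim_K\hat A$;

(iii) *H-PS minimal* if, for some dilating cone $C$, every such $B$ equals $\hat A$.

Clearly (iii) implies (ii). For polyhedral $K$, these two notions are equivalent to the two Geoffrion-type notions of [10, Theorems 3 and 6].

A *scale* is a collection $(K_\rho)_{\rho\in[0,1]}$ of closed convex pointed cones such that $K_0=K$, the set $\{(\rho,y):y\in K_\rho\}$ is closed, and
$$K_\rho\setminus\{0\}\subseteq\operatorname{int}K_{\rho'}\quad\text{for }\rho<\rho'.$$
Kaliszewski's cones [12] and, after rescaling the parameter, Henig's cones are scales (see [10, Sect. 2]). The cones of a scale are distinct, because each has a nonzero boundary point. We fix a scale and abbreviate $\preceq_{K_\rho}$ and $\sim_{K_\rho}$ to $\preceq_\rho$ and $\sim_\rho$. By passing to convergent subsequences of points, one sees that
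$$\{(\rho,B,A):B\preceq_\rho A\}\ \text{ is closed in }[0,1]\times\mathcal K\times\mathcal K.\tag{1}$$
Hence, by Zorn's lemma, $\operatorname{Min}(\mathcal A,K_\rho)\ne\emptyset$ for every compact family.

Let $\mathfrak C$ be the set of closed convex cones other than $\mathbb R^p$. For $C,D\in\mathfrak C$ put
$$W(C)=\{u\in S:\langle u,c\rangle\le0\text{ for all }c\in C\},\qquad d(C,D)=d_H(W(C),W(D)).$$
Each $W(C)$ is nonempty and compact, and $D\subseteq C$ if and only if $W(C)\subseteq W(D)$. Let $h_A(u)=\max_{a\in A}\langle u,a\rangle$. For convex $A,B\in\mathcal K$ and $C\in\mathfrak C$, separation gives the well-known equivalence (cf. [11])
$$B\preceq_C A\iff h_B\ge h_A\ \text{ on }W(C).\tag{2}$$

A *gauge* is a nondecreasing function $g:[0,\infty)\to[0,\infty)$ with $\lim_{r\to0}g(r)=g(0)=0$. A subset of a metric space is *$g$-null* if, for each $\varepsilon>0$, it has a countable cover by sets $U_i$ of diameter less than $\varepsilon$ with $\sum_i g(\operatorname{diam}U_i)<\varepsilon$. Fix a gauge $g_0$ equal to $1/(1-\log r)$ on $(0,1]$. Every $g_0$-null set has Hausdorff dimension zero.

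A *weight sequence* is a nondecreasing log-convex sequence $m=(m_k)$ with $m_0=1$. Put $M_k=k!\,m_k$. A smooth function on an open set is in the *Denjoy–Carleman class* of $m$ if on each compact subset $|\partial^\alpha f|\le cL^{|\alpha|}M_{|\alpha|}$ for some $c,L$ and all $\alpha$. This class contains the real analytic functions and is closed under sums, products and composition [2, 18]. We call $m$ *quasianalytic* if
$$\sum_k M_k/M_{k+1}=\infty .$$
In that case, by the Denjoy–Carleman theorem [8, 18], a function of the class on a connected domain that vanishes on a nonempty open set vanishes identically.

Let $\mathcal K_m$ consist of the convex $A\in\mathcal K$ such that $h_A$ is in the class of $m$ on $\mathbb R^p\setminus\{0\}$. It contains all singletons and balls. The sequence $m_k=1$ is quasianalytic, whereas $m_k=k!$ is not.

## 3 Proper minimality along a set of dilations

A *test set* is a set $R\subseteq[0,1]$ that contains $0$ as a non-isolated point.

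**Definition 2** Let $R$ be a test set. A set $\hat A\in\mathcal A$ is *$R$-properly minimal* if there is $\delta>0$ such that $\hat A\in\operatorname{Min}(\mathcal A,K_\rho)$ for all $\rho\in R\cap[0,\delta]$. We denote the collection of these sets by $\mathrm P_R(\mathcal A)$.

**Proposition 1** *Every H2-P minimal set is $R$-properly minimal. Every $R$-properly minimal set is minimal and H1-P minimal.*

*Proof* Let $\hat A$ be H2-P minimal with cone $C$. As $\delta\downarrow0$, the compact sets $K_\delta\cap S$ decrease to $K\cap S\subseteq\operatorname{int}C$, so $K_\delta\subseteq C$ for some $\delta>0$. If $\rho\le\delta$ and $B\preceq_\rho\hat A$ with $B\in\mathcal A$, then $B\sim_K\hat A$, and hence $B\sim_\rho\hat A$. For the second assertion, use $\rho=0$ and a small positive $\rho\in R$. □

For families of singletons, every test set therefore gives Henig's original notion. For general families, a larger $R$ demands more stability.

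Call a set of real numbers *descending* if it contains no strictly increasing infinite sequence, that is, if it is well ordered by $>$.

**Lemma 1** *If $\mathcal A$ is a compact family and $R\subseteq[0,1]$ is descending, then some member of $\mathcal A$ is minimal for all $K_\rho$, $\rho\in R$.*

*Proof* We define nested nonempty compact families $\mathcal L_\rho$ by recursion along $(R,>)$. Let $\mathcal L_\rho^+$ be the intersection of $\mathcal A$ with all $\mathcal L_\tau$, $\tau\in R$, $\tau>\rho$. It is nonempty by compactness. Choose $A_\rho\in\operatorname{Min}(\mathcal L^+_\rho,K_\rho)$ and put
$$\mathcal L_\rho=\{B\in\mathcal A:B\preceq_\rho A_\rho\}.$$
If $B\in\mathcal L_\rho$ and $\tau>\rho$ lies in $R$, then $B\preceq_\tau A_\rho\preceq_\tau A_\tau$. Thus $\mathcal L_\rho\subseteq\mathcal L_\rho^+$, so every $B\in\mathcal L_\rho$ satisfies $B\sim_\rho A_\rho$. It follows that $\mathcal L_\rho\subseteq\operatorname{Min}(\mathcal A,K_\rho)$. Any member of $\bigcap_{\rho\in R}\mathcal L_\rho$ has the required property. □

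The next lemma is the usual localization step in density proofs based on dilating cones (cf. [4, 7]).

**Lemma 2** *Let $\mathcal A$ be compact and $\hat A\in\operatorname{Min}(\mathcal A,K)$. The compact families $\mathcal L(\hat A,\delta)=\{B\in\mathcal A:B\preceq_\delta\hat A\}$ satisfy*
$$\operatorname{Min}(\mathcal L(\hat A,\delta),K_\rho)\subseteq\operatorname{Min}(\mathcal A,K_\rho)\quad(\rho\le\delta),\qquad \lim_{\delta\downarrow0}\ \sup_{B\in\mathcal L(\hat A,\delta)}d_K(B,\hat A)=0 .$$

*Proof* The inclusion holds because $B'\preceq_\rho B\preceq_\delta\hat A$ implies $B'\preceq_\delta\hat A$. Let $\delta_n\to0$ and $B_n\in\mathcal L(\hat A,\delta_n)$. By (1), each cluster point $B$ of $(B_n)$ satisfies $B\preceq_K\hat A$, so $d_K(B,\hat A)=0$ by minimality. Compactness gives the limit. □

**Theorem 1** *Let $R$ be a test set such that $R\cap[0,\delta_0]$ is descending for some $\delta_0>0$. Then $\mathrm P_R(\mathcal A)$ is dense in $\operatorname{Min}(\mathcal A,K)$ for every compact family $\mathcal A$.*

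*Proof* For a minimal $\hat A$ and $0<\delta\le\delta_0$, apply Lemma 1 to $\mathcal L(\hat A,\delta)$ and $R\cap[0,\delta]$. Then use Lemma 2. □

Descending sets are countable, so this recursion handles only countably many cones. To go further we use three facts about analytic subsets of Polish spaces. As usual, *comeager* means containing a dense $G_\delta$ set.

(F1) Analytic sets have the Baire property. In particular, an analytic set that is not comeager is meager in some nonempty open set [13, Theorem 21.6].

(F2) If $G\subseteq X\times Y$ is analytic, then so is the set of $x$ whose section $G_x$ is comeager in $Y$ (Novikov; [13, Theorem 29.22]).

(F3) If an analytic collection of compact sets has only countable members, then their Cantor–Bendixson ranks are bounded by a countable ordinal [13, Sect. 34.D and Theorem 35.23].

Using (F3) to produce uncountable sets is a standard device in the descriptive theory of small sets (see [16]), and we claim no priority for the following lemma. Let $\mathfrak R$ be the space of compact subsets of $[0,1]$ containing $0$, with the Hausdorff distance. Cantor sets are comeager in $\mathfrak R$, and each of them is a test set.

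**Lemma 3** *Let $\mathcal G\subseteq\mathfrak R$ be analytic and contain every descending member of $\mathfrak R$. Suppose that $R'\in\mathfrak R$ and $R'\subseteq R\in\mathcal G$ imply $R'\in\mathcal G$. Then $\mathcal G$ is comeager.*

*Proof* Let $\mathcal H$ be the Polish space of increasing homeomorphisms of $[0,1]$, with the uniform topology. For nonempty compact $Q\subseteq[2/3,3/4]$ put
$$\tilde Q=\{0\}\cup\bigcup_{n\ge0}2^{-n}Q .$$
The map $(f,Q)\mapsto f(\tilde Q)\in\mathfrak R$ is continuous. By (F2), the collection
$$\mathcal Q=\{Q: f(\tilde Q)\in\mathcal G\text{ for comeager many }f\in\mathcal H\}$$
is analytic.

If $Q$ is descending, then so is every $f(\tilde Q)$, and hence $Q\in\mathcal Q$. Every countable successor ordinal has a continuous order-reversing embedding into $[2/3,3/4]$, so these sets $Q$ have unbounded ranks. By (F3), $\mathcal Q$ has an uncountable member. Since $\mathcal Q$ is closed under taking nonempty compact subsets, it contains a Cantor set $Q$. Put $T(f)=f(\tilde Q)$. Then $T^{-1}(\mathcal G)$ is comeager, and each $T(f)$ is a Cantor set containing $0$ but not $1$.

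Let $Y$ be any such Cantor set. Let $J_1,\dots,J_r$ be disjoint intervals, open in $[0,1)$, that cover $Y$ and all meet it. The sets $R\in\mathfrak R$ that are covered by these intervals and meet each of them form a nonempty open subset of $\mathfrak R$. Each such $R$ is a limit of sets $\gamma(Y)$, where $\gamma\in\mathcal H$ preserves every $J_i$ and is the identity elsewhere. Indeed, we may assume that $R$ is finite. Cut $Y\cap J_i$ into as many consecutive nonempty compact pieces as $R\cap J_i$ has points, and let $\gamma$ send each piece into a small neighbourhood of the corresponding point.

With $Y=\tilde Q$ and the single interval $[0,1)$, this shows that $T$ has dense range. With $Y=T(f)$ and short intervals, it shows that the image of each neighbourhood of $f$ is somewhere dense, because $\gamma(Y)=T(\gamma\circ f)$. Hence preimages under $T$ of closed nowhere dense sets are nowhere dense, and preimages of meager sets are meager.

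If $\mathcal G$ were meager in a nonempty open set $\mathcal U$, then $T^{-1}(\mathcal G)$ would be meager in the nonempty open set $T^{-1}(\mathcal U)$. This is impossible, and (F1) finishes the proof. □

**Theorem 2** *Let $\mathcal A$ be a compact family. For a comeager collection of Cantor sets $R\in\mathfrak R$, the set $\mathrm P_R(\mathcal A)$ is dense in $\operatorname{Min}(\mathcal A,K)$.*

*Proof* For a compact family $\mathcal L$, let $\mathcal G(\mathcal L)$ consist of those $R\in\mathfrak R$ for which $\bigcap_{\rho\in R}\operatorname{Min}(\mathcal L,K_\rho)\ne\emptyset$. By (1), the set
$$\{(A,\rho,B)\in\mathcal L\times[0,1]\times\mathcal L: B\preceq_\rho A,\ A\not\preceq_\rho B\}$$
is a difference of compact sets, so it is a countable union of compact sets. Its projection $N=\{(A,\rho):A\notin\operatorname{Min}(\mathcal L,K_\rho)\}$ is therefore a union of compact sets $N_1,N_2,\dots$.

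For each $j$, the pairs $(A,R)$ such that $\{A\}\times R$ misses $N_j$ form an open set. Thus $\mathcal G(\mathcal L)$ is the projection of a $G_\delta$ set, so it is analytic. By Lemmas 1 and 3, it is comeager.

Choose a dense sequence $(\hat A_j)$ in $\operatorname{Min}(\mathcal A,K)$. By Lemma 2, every Cantor set in $\bigcap_{j,k}\mathcal G(\mathcal L(\hat A_j,1/k))$ has the required property. □

## 4 Instability of minimality in set optimization

In this section $m$ is any weight sequence that is not quasianalytic. Put
$$\|f\|_m=\sup_{\alpha,\ y\in\mathbb R^p}|\partial^\alpha f(y)|/M_{|\alpha|}.$$

We first need bump functions of finite norm. By [8, Theorem 1.3.5], for a positive nonincreasing summable sequence $(a_j)_{j\ge0}$ there is a smooth $\beta\ge0$ with integral one, supported in $[0,\sum_j a_j]$, such that $|\beta^{(k)}|\le2^k/(a_0\cdots a_k)$. Take $a_0=\eta$ and $a_j=\min\{\eta,2M_{j-1}/M_j\}$. Then $|\beta^{(k)}|\le c_\eta M_k$, and the support shrinks to a point as $\eta\to0$. Since $M_iM_j\le M_{i+j}$, tensor products of translates of $\beta$ have finite norm.

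We can thus fix a countable set $\mathcal D$ of nonnegative functions with $\|\phi\|_m\le1$ whose *windows*
$$O_\phi=\{u\in S:\phi(u)>0\}$$
are nonempty and form a base of the topology of $S$.

There is $\kappa\in(0,1)$ such that, whenever $\|f\|_m\le\kappa$, the function
$$y\mapsto|y|\,\bigl(1+f(y/|y|)\bigr)$$
is the support function of a smooth convex body $A[f]\in\mathcal K_m$. Indeed, its Hessian at $u\in S$ annihilates $u$ by homogeneity, and it is uniformly close to the identity on $u^\perp$ when $\kappa$ is small.

Let $\Gamma$ be a graph without loops, possibly with parallel edges, whose edges are numbered $e=1,2,\dots$ and carry labels $\phi_e\in\mathcal D$. Fix numbers $0<\varepsilon_e\le\kappa2^{-e}$ and define
$$A_x=A\Bigl[\sum_e\varepsilon_ex_e\phi_e\Bigr],\qquad x\in[0,1]^{\mathbb N}.$$
The map $x\mapsto A_x$ is continuous for the product topology and preserves convex combinations.

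A *forest* is a set of edges containing no cycle, where two parallel edges count as a cycle. The forests form a compact subset $\mathcal F$ of $\{0,1\}^{\mathbb N}$. Let $X$ be the set of vectors $x$ with $x_e=\nu\{I\in\mathcal F:e\in I\}$ for some Borel probability $\nu$ on $\mathcal F$. Then $X$ is compact and convex, and so is the family
$$\mathcal A(\Gamma)=\{A_x:x\in X\}.$$

An edge is *visible* from $C\in\mathfrak C$ if the window of its label meets $W(C)$. Let $E(C)$ be the set of these edges. A forest $I$ *spans* $C$ if the two ends of every edge of $E(C)$ are joined by a path in $I\cap E(C)$.

**Lemma 4** *If a member of $\mathcal A(\Gamma)$ is minimal for each of countably many cones in $\mathfrak C$, then some forest spans all these cones.*

*Proof* Let the member be $A_x$, with $x$ given by $\nu$. Fix one of the cones $C$ and an edge $e\in E(C)$. Let $\mathcal N$ be the closed set of forests $I$ such that the ends of $e$ are not joined in $I\cap E(C)$.

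Replace each $I\in\mathcal N$ by the forest $(I\cap E(C))\cup\{e\}$, and leave the other forests unchanged. The image of $\nu$ under this Borel map defines $y\in X$. We have $y_e=x_e+\nu(\mathcal N)$, and $y$ agrees with $x$ on the other visible edges. The labels of invisible edges vanish on $W(C)$. Therefore
$$h_{A_y}-h_{A_x}=\varepsilon_e\,\nu(\mathcal N)\,\phi_e\quad\text{on }W(C).$$
By (2) and minimality, $\nu(\mathcal N)=0$. There are countably many pairs $(C,e)$, so $\nu$-almost every forest spans all the cones. □

**Theorem 3** *For every gauge $g$ there is a compact convex family $\mathcal A\subseteq\mathcal K_m$ of smooth convex bodies such that, for every $A\in\mathcal A$, the set*
$$\mathfrak M(A)=\{C\in\mathfrak C:A\in\operatorname{Min}(\mathcal A,C)\}$$
*is totally ordered by inclusion and $g$-null in $(\mathfrak C,d)$.*

*Proof* *Step 1: a real parameter for cones.* Define
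$$t(C)=2-\int_S\operatorname{dist}(u,W(C))\,d\sigma(u)\in[0,2].$$
Let $W(C)\subseteq W(D)$ and $\delta=d(C,D)$. Choose $u_0\in W(D)$ at distance $\delta$ from $W(C)$. The difference $\operatorname{dist}(u,W(C))-\operatorname{dist}(u,W(D))$ is nonnegative on $S$, and it is at least $\delta/3$ on the cap $|u-u_0|\le\delta/3$. The measure of this cap is at least a constant times $\delta^{p-1}$. Hence there is $c=c(p)$ such that
$$d(C,D)\le c\,|t(C)-t(D)|^{1/p}\quad\text{for nested }C,D\in\mathfrak C.\tag{3}$$
Choose positive numbers $\ell_k\to0$ with
$$\sum_{k\ge1}(2k+1)\,g\bigl(c\,\ell_k^{1/p}\bigr)<\infty.\tag{4}$$

A nonempty finite list in $\mathcal D$ *certifies* $\tau\in\mathbb R$ if $t(D)>\tau$ for every $D\in\mathfrak C$ such that $W(D)$ meets all windows of the list. Suppose that $t(C)>\tau$, and take $0<\eta<t(C)-\tau$. Cover $W(C)$ by finitely many windows of diameter at most $\eta$, each meeting $W(C)$. If $W(D)$ meets all of them, then
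$$\operatorname{dist}(\cdot,W(D))\le\operatorname{dist}(\cdot,W(C))+\eta,$$
so $t(D)>\tau$. Thus $\tau$ is certified by a list whose windows all meet $W(C)$.

*Step 2: the graph.* The graph $\Gamma$ has two parts. In the first, for each pair $\phi,\phi'\in\mathcal D$, two new vertices are joined by two parallel edges labelled $\phi$ and $\phi'$.

The second part has a vertex for each rational number. For every $k\ge1$, all rationals $a<b\le a+\ell_k$, and every list certifying $b+1/k$, add a path from $a$ to $b$ with one edge labelled by each entry of the list. The edges and interior vertices of this path are new. We call it a *link of type $(a,b,k)$*. By Step 1, for these triples,
$$E(C)\text{ contains a link of type }(a,b,k)\iff t(C)>b+1/k.\tag{5}$$

If $q<q'<t(C)$ are rational, choose $k$ with $q'+1/k<t(C)$ and divide $[q,q']$ into rational steps of length at most $\ell_k$. By (5), $q$ and $q'$ are joined in $E(C)$. Consequently,
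$$\text{if $I$ spans $C$, any two rationals below $t(C)$ are joined in }I\cap E(C).\tag{6}$$

The graph is countable. Put $\mathcal A=\mathcal A(\Gamma)$ and fix $A\in\mathcal A$ with $\mathfrak M(A)\neq\emptyset$.

*Step 3: $\mathfrak M(A)$ is totally ordered.* Suppose that $C,D\in\mathfrak M(A)$ are not nested. Some window $O_\phi$ meets $W(C)$ and misses $W(D)$, and some window $O_{\phi'}$ does the opposite. A forest that spans both cones must contain both parallel edges of the pair $\phi,\phi'$. No forest does, contrary to Lemma 4.

*Step 4: links force gaps.* Let $Z$ be the closure of $t(\mathfrak M(A))$. Choose a countable set $\mathfrak M_0\subseteq\mathfrak M(A)$ with $t(\mathfrak M_0)$ dense in $Z$. By Lemma 4, some forest $I$ spans every cone of $\mathfrak M_0$. We claim that
$$I\text{ contains a link of type }(a,b,k)\ \Longrightarrow\ Z\cap(b,b+1/k)=\emptyset.\tag{7}$$
Otherwise $b<t(C)<b+1/k$ for some $C\in\mathfrak M_0$. By (6), $a$ and $b$ are joined in $I\cap E(C)$. Since $I$ is a forest, the link is the only simple path between them in $I$. So the link lies in $E(C)$, which contradicts (5).

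*Step 5: covering $Z$.* Only countably many points of $Z$ are isolated from the right in $Z$. Let $s$ be any other point of $Z$, and let $n\ge1$. Choose $C\in\mathfrak M_0$ with $s<t(C)<s+1/n$, and rationals $q\le s<q'<t(C)$.

By (6), a simple path in $I\cap E(C)$ joins $q$ to $q'$. It is a concatenation of whole links, and one of them, of type $(a,b,k)$ say, satisfies $a\le s<b$. By (5),
$$s+1/k<b+1/k<t(C)<s+1/n,$$
so $k>n$. Put $z=\max(Z\cap[s,b])$. Then $s\in[z-\ell_k,z]$, and (7) shows that $z$ belongs to
$$Z_k=\{z\in Z:Z\cap(z,z+1/k)=\emptyset\}.$$
Distinct points of $Z_k\subseteq[0,2]$ are at least $1/k$ apart, so $Z_k$ has at most $2k+1$ points.

Thus, for every $n$, the set $Z$ is covered by countably many points and by the intervals $[z-\ell_k,z]$ with $k>n$ and $z\in Z_k$. By Step 3 and (3), $t$ is injective on $\mathfrak M(A)$, and the preimage in $\mathfrak M(A)$ of such an interval has diameter at most $c\,\ell_k^{1/p}$. Letting $n\to\infty$ and using (4), we conclude that $\mathfrak M(A)$ is $g$-null. □

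**Corollary 1** *For the given scale, the family in Theorem 3 can be chosen so that*
$$\{\rho\in[0,1]:A\in\operatorname{Min}(\mathcal A,K_\rho)\}$$
*has Hausdorff dimension zero for every $A\in\mathcal A$. In particular, $\mathcal A$ has no H2-P minimal member.*

*Proof* Put $\omega(r)=\sup\{|\rho-\rho'|:d(K_\rho,K_{\rho'})\le r\}$. If $|\rho-\rho'|\ge2/n$, the nesting of the cones gives
$$d(K_\rho,K_{\rho'})\ge\min_{0\le j<n}d(K_{j/n},K_{(j+1)/n})>0.$$
Hence $\omega$ is a gauge. Apply Theorem 3 with $g=g_0\circ\omega$. The sets of parameters are then $g_0$-null. The last assertion follows from Proposition 1 with $R=[0,1]$. □

**Remark 1**

(a) In the lattice approach [6], a solution is a collection of minimal elements that attains the infimum. In the family of Corollary 1, no collection is a solution for a set of parameters of positive dimension. Moreover, any countable subfamily contains no $K_\rho$-minimal element at all, for every $\rho$ outside a set of dimension zero.

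(b) The convex family has infinitely many decision variables. If convexity of the family is dropped, one variable suffices: Theorem 3 and Corollary 1 also hold for a family $F([0,1])$ with $(s,u)\mapsto h_{F(s)}(u)$ of class $C^\infty$ on $[0,1]\times S$.

To see this, choose nondegenerate compact intervals $J_w\subseteq[0,1]$, indexed by finite binary words, with $J_{w0}$ and $J_{w1}$ disjoint and contained in $\operatorname{int}J_w$. Let $\chi_w:\mathbb R\to[0,1]$ be smooth, zero outside $J_w$ and one on $J_{w0}\cup J_{w1}$. Let $\xi_e$ be the sum of the $\chi_w$ over the words of length $e$ that end in $1$ and whose ones form a forest. The support $I(s)$ of $\xi(s)=(\xi_e(s))_e$ is always a forest, and the indicator of every forest is a value of $\xi$.

Choose the $\varepsilon_e$ so that also $\varepsilon_e\|\xi_e\|_{C^e}\le2^{-e}$. Then $F(s)=A_{\xi(s)}$ has the stated smoothness. If $I(s)$ does not span $C$, then $(I(s)\cap E(C))\cup\{e\}$ is a forest for some $e\in E(C)\setminus I(s)$, and by (2) the corresponding body strictly dominates $F(s)$ for $C$. So Lemma 4 holds for $F([0,1])$, and the remaining arguments are unchanged.

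We next prove the converse of Theorem 1.

**Theorem 4** *Let $R$ be a test set such that $R\cap[0,\delta]$ is not descending for any $\delta>0$. Then $\mathrm P_R(\mathcal A)=\emptyset$ for some compact convex family $\mathcal A\subseteq\mathcal K_m$ of smooth convex bodies.*

*Proof* For each $k$ choose $\rho_{k,1}<\rho_{k,2}<\cdots$ in $R\cap[0,1/k]$, and write $C_{k,j}=K_{\rho_{k,j}}$. For each $k$, join two new vertices by parallel edges $e_{k,1},e_{k,2},\dots$. Label $e_{k,j}$ so that it is visible from $C_{k,j}$ but not from $C_{k,j+1}$. Let $\Gamma$ be the resulting graph.

If $\mathrm P_R(\mathcal A(\Gamma))\ne\emptyset$, Lemma 4 gives an index $k$ and a forest that spans $C_{k,j}$ for all $j$. This forest contains exactly one edge $e_{k,j}$. From $C_{k,j+1}$ that edge is invisible, while $e_{k,j+1}$ is visible. So the forest does not span $C_{k,j+1}$, a contradiction. □

Theorems 1 and 4 combine into a characterization.

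**Theorem 5** *For a test set $R$, the following are equivalent.*

(i) *$R\cap[0,\delta]$ is descending for some $\delta>0$.*

(ii) *$\mathrm P_R(\mathcal A)$ is dense in $\operatorname{Min}(\mathcal A,K)$ for every compact family $\mathcal A$.*

(iii) *$\mathrm P_R(\mathcal A)\ne\emptyset$ for every compact convex family $\mathcal A$ of smooth convex bodies.*

In particular, the Cantor set in Theorem 2 must depend on the family. By Corollary 1, it cannot be required to have positive dimension in every neighbourhood of $0$.

## 5 Scalarization for proper minimality

The scalarization in [10, Theorem 7] tests a given set $\hat A$ by means of functions that depend on $\hat A$. Here we ask for an analogue of the positive weighted sum, that is, a fixed function whose minimizers are automatically properly minimal.

**Theorem 6** *Suppose that $m$ is not quasianalytic, and let $\Phi:\mathcal K_m\to\mathbb R$ be any function. On some countable compact family in $\mathcal K_m$, the function $\Phi$ has a minimizer that is not minimal or not H1-P minimal.*

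By restriction, the same holds for every real-valued function on $\mathcal K$.

*Proof* We may assume that $\Phi(B)<\Phi(A)$ whenever $B\preceq_K A$ and $B\not\sim_K A$. Otherwise a family with two members proves the theorem.

Choose a nonzero boundary point $k_0$ of $K$ and $u_0\in W(K)$ with $\langle u_0,k_0\rangle=0$. Take $\phi_n\in\mathcal D$ whose windows contain $u_0$ and have diameters tending to zero. For $r>0$ put
$$B_{n,r}=r\,A[-\kappa\phi_n/n].$$
By (2), each function $r\mapsto\Phi(B_{n,r})$ is decreasing, so it has at most countably many discontinuities. Fix $r>0$ at which all these functions are continuous, and let $\hat A=r\mathbb B$.

Since $\phi_n\ge0$ and $\phi_n(u_0)>0$, we have $\Phi(\hat A)<\Phi(B_{n,r})$. Hence there is $r_n\in(r,r+1/n)$ such that $B_n=B_{n,r_n}$ satisfies $\Phi(\hat A)<\Phi(B_n)$. As $B_n\to\hat A$, the family $\{\hat A,B_1,B_2,\dots\}$ is compact, and $\hat A$ is the only minimizer of $\Phi$ on it.

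Let $C$ be any dilating cone. Its closure $\bar C$ belongs to $\mathfrak C$, and $u_0\notin W(\bar C)$ because $k_0\in\operatorname{int}C$. For large $n$ we therefore have $h_{B_n}=r_n>h_{\hat A}$ on $W(\bar C)$. This excludes $\hat A\preceq_C B_n$. It also gives $B_n+\bar C=r_n\mathbb B+\bar C$. A convex set in $\mathbb R^p$ has the same interior as its closure, so
$$\hat A\subseteq\operatorname{int}(B_n+\bar C)\subseteq B_n+C .$$
Thus $B_n\preceq_C\hat A$, and $\hat A$ is not minimal for $C$. □

The regularity used in our counterexamples is optimal among Denjoy–Carleman classes.

**Theorem 7** *For a weight sequence $m$, the following are equivalent, where all families are contained in $\mathcal K_m$.*

(i) *$m$ is quasianalytic.*

(ii) *In every family, each set that is minimal for some closed dilating cone is minimal.*

(iii) *There is $\Phi:\mathcal K_m\to\mathbb R$ whose minimizers over every compact family are H-PS minimal.*

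(iv) *In every compact family, the H-PS minimal sets are dense in the minimal sets.*

(v) *Every compact convex family has a member that is $K_\rho$-minimal for a set of parameters $\rho$ of positive Hausdorff dimension.*

*When these conditions hold, for any $\rho\in(0,1]$ one can take in* (iii) *the continuous, Minkowski-linear function*
$$\Phi(A)=-\int_{W(K_\rho)}h_A\,d\sigma .$$

*Proof* Assume (i), and let $C$ be a closed dilating cone. Since $C$ is pointed, $W(C)$ has nonempty interior in $S$. If $A\sim_C B$, then by (2) and homogeneity $h_A-h_B$ vanishes on a nonempty open subset of the connected set $\mathbb R^p\setminus\{0\}$. Hence $A=B$.

Every member of $\operatorname{Min}(\mathcal A,C)$ is therefore H-PS minimal. With Proposition 1 this gives (ii) and (v). With Lemma 2, applied for $\rho=\delta$, it gives (iv).

If $\hat A$ minimizes the displayed function over $\mathcal A$ and $B\in\mathcal A$ satisfies $B\preceq_\rho\hat A$, then $h_B-h_{\hat A}$ is nonnegative on $W(K_\rho)$ and has integral at most zero. So it vanishes on the interior of $W(K_\rho)$, and again $B=\hat A$. This proves (iii).

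Assume now that (i) fails. Choose $\phi\in\mathcal D$ whose window meets $W(K)$ and misses $W(K_1)$. In the family $\{\mathbb B,A[-\kappa\phi]\}$, the second set is minimal for $K_1$ but not for $K$, so (ii) fails. Theorem 6 refutes (iii), and Corollary 1 refutes (iv) and (v). □

The counterexamples rest on exact ties between different sets. For finitely many decision variables, almost every linear perturbation removes enough of these ties, with no regularity beyond continuity. The proof uses the classical fact that a generic linear perturbation of a scalar problem has a unique minimizer.

**Proposition 2** *Let $\Omega\subseteq\mathbb R^n$ be nonempty and compact, let $F:\Omega\to\mathcal K$ be continuous, and let $k_0\in K\setminus\{0\}$. Put $F_v(x)=F(x)+\langle v,x\rangle k_0$. For almost every $v\in\mathbb R^n$, the H-PS minimal members of $F_v(\Omega)$ are dense in its minimal members.*

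*Proof* For $j\ge1$ and a nonempty finite set $Y\subseteq\mathbb Q^p$, consider the Gerstewitz-type function
$$\psi_{j,Y}(A)=\min\{s\in\mathbb R:Y+sk_0\subseteq A+K_{1/j}\}.$$
It is finite, it is nondecreasing for $\preceq_{1/j}$, and $\psi_{j,Y}(A+sk_0)=\psi_{j,Y}(A)+s$. Choose $r_j\in(0,1]$ with $k_0+r_j\mathbb B\subseteq K_{1/j}$. Then $\psi_{j,Y}$ is Lipschitz with constant $1/r_j$.

The function $v\mapsto\min_{x\in\Omega}\{\psi_{j,Y}(F(x))+\langle v,x\rangle\}$ is finite and concave, so it is differentiable almost everywhere. Each minimizer $x$ is a supergradient. Hence, for almost every $v$, all the countably many functions $\psi_{j,Y}\circ F_v$ have a unique minimizer. Fix such a $v$. By monotonicity and uniqueness, the value of $F_v$ at each of these minimizers is H-PS minimal.

Let $\hat A$ be minimal in $F_v(\Omega)$, and choose $Y_j$ with $d_H(Y_j,\hat A)\le r_j/j$. Since $\psi_{j,Y_j}(Y_j)\le0$, we have $\psi_{j,Y_j}(\hat A)\le1/j$. So the minimizer $B_j$ of $\psi_{j,Y_j}$ over $F_v(\Omega)$ satisfies $B_j\preceq_{1/j}Y_j+k_0/j$. By (1), every cluster point $B$ of $(B_j)$ satisfies $B\preceq_K\hat A$. Hence $d_K(B_j,\hat A)\to0$. □

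## 6 Conclusions

For compact families of compact sets in finite dimensions, ordered by the lower set less relation, Henig's requirement of stability can be met only to a limited extent. Minimality can always be kept along a prescribed descending set of dilations, and along a generic Cantor set that depends on the family. It cannot in general be kept along a set of positive dimension, or for two non-nested cones, even in convex families of smooth convex bodies. This limitation does not depend on how proper minimality is defined, and it also applies to solutions in the lattice sense.

Likewise, no fixed real-valued scalarization guarantees both minimality and Henig properness on all compact families. A theory of the Henig and Geoffrion notions of [10] that parallels the vector case therefore needs further hypotheses. Among Denjoy–Carleman classes of convex sets, the exact hypothesis is quasianalyticity. For continuous problems on compact subsets of $\mathbb R^n$, density is also recovered after almost every linear perturbation along a direction of the cone.
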